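# Erlang Clocks in Strictly Contractive Games: The Worst-Case Revision Rate Grows as √n From Three Sub-Strategies On

Claude

*Autonomous unpublished manuscript*

**Abstract—** Suppose that agents complete $m$ exponentially distributed sub-strategies, each of rate $\lambda$, between strategy revisions. Kara, Martins and Arcak proposed a threshold on $\lambda$ for the convergence of impartial pairwise comparison dynamics in strictly contractive games with $n$ strategies. Their threshold contains a factor $\sqrt n$, which enters through a change of matrix norm. We show that this factor can be removed when $m=2$ and cannot be removed for any $m\ge3$. Let $\kappa$ be the condition number of the game and $b$ the sum of the protocol's maximal switching rates. For $n\ge3$, the least $C$ such that $\lambda>C\kappa b$ guarantees global convergence of the large-population model is, up to absolute factors, $1$ if $m=2$ and $m\sqrt n$ if $m\ge3$. The lower bounds come from periodic orbits in affine games with large $\kappa$, and those exhibiting $\sqrt n$ use non-monotone protocols. The orbits also show that the original threshold, which omits the skew part of the game's Jacobian, does not suffice as stated.

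## I. Introduction

In a population game, many anonymous agents choose among $n$ strategies whose payoffs depend on how the population is distributed [2]. Each agent reconsiders its choice when its clock rings. If the clocks are Poisson, then impartial pairwise comparison protocols lead to Nash equilibrium in every contractive game, at every revision rate [3]. This guarantee reflects a passivity property of the dynamics [4], and it holds however large $n$ is.

### A. Revision Rates For Erlang Clocks

Kara, Martins and Arcak [1] (see also [5]) introduced clocks that ring after $m$ exponential stages of rate $\lambda$. For potential games, they proved convergence at every rate. For strictly contractive games, Theorem 2 of [1] asserts convergence when

$$\lambda>2c\bar\sigma\left(\frac{n\bar\gamma}{(m+1)\underline\gamma}\right)^{1/2}.\tag{1}$$

Here $c$ is the largest switching rate, $\bar\sigma$ depends only on $m$, and $\underline\gamma,\bar\gamma$ bound the symmetric part of the game's Jacobian. They ask whether any condition on the rate is needed.

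We determine the worst-case order of the rate that is needed. It is proportional to the condition number of the full Jacobian, and the best constant of proportionality is of order $1$ for $m=2$ and of order $m\sqrt n$ for $m\geq3$. The renewal density of the clock explains the change. It is increasing when $m=2$, whereas it overshoots and oscillates when $m\ge3$.

Our main contribution is the lower bound $m\sqrt n$. It does not follow by duplicating the strategies of a small cycling example equally, because this leaves the ratio $\lambda/(\kappa b)$ of the same order. In our construction, flows spread over many strategies drive the payoff of a single strategy, in step with the oscillation of the renewal density.

### B. Related Work And Methods

Park [6] observed oscillations in simulations of the Smith dynamics with transition delays, and removed them by tuning the revision rate. Non-exponential waiting times also change fixation in stochastic rock-paper-scissors models [7].

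The closest instability results are converses to passivity theorems. Mabrok and Shamma [8] destabilize non-passive dynamics with dynamic games. Abdelraouf, Gupta and Shamma [9] do so for higher-order replicator dynamics with static strictly contractive games, by linearizing at the equilibrium. These results do not address how a critical rate depends on $n$ or $m$.

We use the storage function of [3], and Theorem 1(a) below is the argument of [1] with one estimate corrected. We obtain periodic orbits by balancing energy along a perturbed Hamiltonian orbit, as in the Poincaré–Melnikov method [10, Ch. 4]. Duplicated strategies were used to build counterexamples in [11].

## II. Overview of the Framework

Throughout, $n\ge3$, $m\ge2$, $[s]_+=\max\{s,0\}$, and $\|\cdot\|$ is the Euclidean norm. The probability simplex in $\mathbb R^n$ is $\Delta$, and $T\Delta$ is the space of vectors whose entries sum to zero.

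### A. Games and Protocols

**Definition 1.** For a continuously differentiable game $\mathcal F:\mathbb R^n\to\mathbb R^n$, let

$$\underline\gamma=\min\,(-e^TD\mathcal F(\zeta)e),\quad \bar\gamma=\max\,(-e^TD\mathcal F(\zeta)e),\quad \ell=\max\,e'^TD\mathcal F(\zeta)e,$$

where $\zeta\in\Delta$ and $e,e'$ are unit vectors in $T\Delta$. The game is *strictly contractive* if $\underline\gamma>0$. Its *condition number* is then $\kappa=\ell/\underline\gamma$.

Such a game has a unique Nash equilibrium [3].

**Definition 2.** An *impartial pairwise comparison (IPC) protocol* is a list of Lipschitz functions $\phi_j:\mathbb R\to\mathbb R_{\ge0}$ such that $\phi_j(s)>0$ exactly when $s>0$.

At payoff vector $\pi$, a revising agent moves from $i$ to $j\ne i$ with probability $\phi_j(\pi_j-\pi_i)/\lambda$. We measure switching by

$$c=\max_{i,\ \zeta\in\Delta}\sum_j\phi_j(\mathcal F_j(\zeta)-\mathcal F_i(\zeta)),\qquad b=\sum_j\sup\phi_j\ \ge c.$$

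We always assume $\lambda\ge c$. Our examples have $\lambda\ge b$, so their switching probabilities are valid at every payoff vector.

### B. The Erlang Evolutionary Dynamics Model

Let $x_l\in\mathbb R^n_{\geq 0}$ list the masses of agents in the $l$-th sub-strategy of each strategy. Write $\bar x=\sum_lx_l\in\Delta$ and $p=\mathcal F(\bar x)$. Define the matrix $\Phi(\pi)$ by

$$(\Phi(\pi)y)_j=\sum_iy_i\phi_j(\pi_j-\pi_i)-y_j\sum_i\phi_i(\pi_i-\pi_j).$$

The large-population model of [1] is

$$\dot x_1=\lambda(x_m-x_1)+\Phi(p)x_m,\qquad \dot x_l=\lambda(x_{l-1}-x_l),\quad 2\le l\le m.\tag{EEDM}$$

We say that it *converges globally* if, along every solution, $\bar x$ tends to the Nash equilibrium and each $x_l-\bar x/m$ tends to zero.

### C. Prelude to the Analysis

Multiplying $\lambda$ and the protocol by the same factor only rescales time. We therefore set $\lambda=m$ in all proofs. Let $\omega=e^{2\pi\mathrm i/m}$ and

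$$u(t)=\sum_{j=0}^{m-1}\omega^je^{m(\omega^j-1)t},\qquad K=u'.\tag{2}$$

The function $u$ is the clock's renewal density. It satisfies $u\ge0$, $u(0)=0$ and $\int_0^\infty K=1$. Its Laplace transform is $\hat u(s)=((1+s/m)^m-1)^{-1}$, and

$$\int_0^\infty|u-1|\le\sum_{j=1}^{m-1}\frac1{2m\sin^2(\pi j/m)}=\frac{m^2-1}{6m}.\tag{3}$$

Put $y=mx_m$ and $v=\dot{\bar x}=\Phi(p)y/m$. Diagonalizing the cyclic linear part of (EEDM) gives

$$y-\bar x=(u-1)*v+\varepsilon,\qquad \dot y=K*v+\dot\varepsilon,\tag{4}$$

where $\varepsilon$ and $\dot\varepsilon$ decay exponentially.

Following [3], let $\Psi_j(s)=\int_0^s\phi_j$ and $\Gamma_i(\pi)=\sum_j\Psi_j(\pi_j-\pi_i)$. Then

$$\nabla_\pi\big(y^T\Gamma(\pi)\big)=\Phi(\pi)y.\tag{5}$$

For $y\ge0$ and any nonincreasing function $g$, we also have

$$\sum_ig(\pi_i)(\Phi(\pi)y)_i=\sum_{i,j}y_i\phi_j(\pi_j-\pi_i)\big(g(\pi_j)-g(\pi_i)\big)\le0.\tag{6}$$

In particular, $\Gamma(p)^Tv\le0$.

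## III. Convergence Above a Threshold

We first give the sufficient conditions against which the lower bounds will be measured.

**Theorem 1.** *For a strictly contractive game and an IPC protocol, (EEDM) converges globally in each of the following cases:*

*(a) $\lambda>\frac14m\sqrt n\,\kappa c$;*

*(b) $m=2$ and $\lambda>\frac14\kappa b$.*

*If every $\phi_j$ is nondecreasing, then $b$ can be replaced by $c$ in (b).*

*Proof.* Let $E(t)=(\int_0^t\|v\|^2)^{1/2}$. We first show that $E$ is bounded.

(a) Each column of $\Phi(p)$ lies in $T\Delta$ and has norm at most $\sqrt2c$. Hence $\|\Phi(p)\|\le c\sqrt{2n}$. By (5) and (6),

$$\tfrac d{dt}\,\bar x^T\Gamma(p)\le m\dot p^Tv+\dot p^T\Phi(p)(\bar x-y)\le-m\underline\gamma\|v\|^2+\ell c\sqrt{2n}\,\|v\|\,\|\bar x-y\|.$$

Integrating, and using (3), (4) and Young's inequality, we get

$$m\big(\underline\gamma-\ell c\sqrt{2n}/6\big)E^2\le O(1+E).$$

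The coefficient on the left is positive by hypothesis.

(b) Fix $0\le r\le t$. The function $g(s)=\sum_j\Psi_j(p_j(t)-s)$ is nonincreasing and $b$-Lipschitz, and $\Gamma_i(p(t))=g(p_i(t))$. Let $\delta$ be the average entry of $p(t)-p(t-r)$. By (6), $\sum_ig(p_i(t-r)+\delta)v_i(t-r)\le0$. Subtracting this sum yields

$$\Gamma(p(t))^Tv(t-r)\le b\,\|p(t)-p(t-r)-\delta\mathbf 1\|\,\|v(t-r)\|\le b\ell\,\|v(t-r)\|\int_{t-r}^t\|v\|.$$

By the Cauchy–Schwarz inequality, the integral of the right side over $t\in[r,t']$ is at most $b\ell rE(t')^2$.

For $m=2$, the kernel $K(r)=4e^{-4r}$ is nonnegative and $\int rK(r)\,dr=1/4$. We can thus integrate $\frac d{dt}y^T\Gamma(p)=2\dot p^Tv+\Gamma(p)^T\dot y$ and use (4) to obtain

$$(2\underline\gamma-b\ell/4)E^2\le O(1).$$

Again the coefficient is positive. If the $\phi_j$ are nondecreasing, we use $g(\max\{s,\min_ip_i(t)\})$ instead, which is $c$-Lipschitz.

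In both cases $v$ is square integrable and Lipschitz, so $v\to0$ by Barbalat's lemma. The differences $x_l-\bar x/m$ solve a stable linear system with input $v$, so they also tend to zero. Hence every limit point $\zeta$ of $\bar x$ satisfies $\Phi(\pi)\zeta=0$, where $\pi=\mathcal F(\zeta)$. Multiplying by $\pi^T$ gives $\sum_{i,j}\zeta_i\phi_j(\pi_j-\pi_i)(\pi_j-\pi_i)=0$. Thus $\zeta$ is the Nash equilibrium. ∎

## IV. Cycles Below the Threshold

The next theorem shows that both conditions have the right order. Set

$$\varrho(n,2)=1,\qquad \varrho(n,m)=m\sqrt n\quad(m\ge3).$$

**Theorem 2.** *There is an absolute constant $a>0$ with the following property. For every $n\ge3$ and $m\ge2$, there is a $\kappa_0(n,m)$ such that each $\kappa_*\ge\kappa_0(n,m)$ admits*

- *an affine, strictly contractive game with $n$ strategies, $\bar\gamma=\underline\gamma$ and $\kappa\le\kappa_*$, and*
- *an IPC protocol and a rate $\lambda\ge b$ with $\lambda\ge a\,\varrho(n,m)\,\kappa_*b$,*

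*for which (EEDM) has an interior periodic solution with nonconstant $\bar x$.*

Theorems 1 and 2 immediately give the following.

**Corollary 1.** *For $n\geq3$ and $m\geq2$, let $C(n,m)$ be the least $C$ such that $\lambda>C\kappa b$ guarantees global convergence for all strictly contractive games with $n$ strategies and all IPC protocols. Then*

$$a\,\varrho(n,m)\le C(n,m)\le\tfrac14\varrho(n,m).$$

In Theorem 2, $\bar\gamma/\underline\gamma=1$ while $\lambda/c$ is arbitrarily large. Condition (1) is therefore insufficient as stated in the arXiv version of [1]. The proof there bounds a mixed term $e'^TD\mathcal Fe$ by the two corresponding quadratic forms, a step that requires symmetry. The results of [1] on potential games are unaffected.

### A. Reduction to a Planar System

We prove Theorem 2 by dividing the strategies into groups of copies and perturbing a system without dissipation. A *template* consists of:

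- group sizes $N_1,\dots,N_d$ with sum $n$, where $d\ge3$;
- weights $\xi\in\mathbb R^d_{>0}$, vectors $o,w,w'\in\mathbb R^d$ and a number $\sigma>0$;
- an IPC protocol on $d$ strategies that depends affinely on $\alpha=(\alpha_4,\dots,\alpha_d)\in[0,1]^{d-3}$.

Its dynamics on $\{z\in\mathbb R^d:\sum_gz_g=0\}$ is

$$\dot z=\Phi(p)\xi,\qquad p=o+qw+\eta w',\qquad q=-\sigma w'^Tz,\quad\eta=\sigma w^Tz.\tag{7}$$

We call $\xi_i\phi_j(p_j-p_i)$ the *flux* from $i$ to $j$. By (5),

$$\dot q=-H_\eta,\qquad\dot\eta=H_q,\qquad\text{where } H(q,\eta)=\sigma\xi^T\Gamma(p).\tag{8}$$

We require two properties.

**(T1)** The functions $q,\eta,z_4,\dots,z_d$ are coordinates for $z$. For each $\alpha$, a periodic orbit of (8) is specified. It passes through a point $(q_0,\eta_0(\alpha))$ at which $H_\eta\ne0$, and both $\eta_0$ and the period are continuous in $\alpha$.

**(T2)** For each $g\ge4$, the net change of $z_g$ over a period is positive when $\alpha_g=0$ and negative when $\alpha_g=1$.

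Call $\alpha$ *balanced* if all these net changes vanish, so that $z$ is periodic. Balanced parameters form a compact set, which is nonempty by the Poincaré–Miranda theorem. For balanced $\alpha$, define the *work* and the *dissipation* by

$$\mathcal W=\oint\Gamma(p)^T(K*\dot z)\,dt,\qquad\mathcal D=\oint\sum_g\frac{\dot z_g^2}{N_g}\,dt,$$

where the convolution extends over the whole past. Finally, put

$$\beta_0=\min_{\alpha\text{ balanced}}\frac{\mathcal W}{\mathcal D},\qquad b_0=\max_\alpha\sum_g\sup\phi_g,\qquad s_0=\sigma\Big(\sum_gN_gw_g^2\Big)^{1/2}\Big(\sum_gN_gw_g'^2\Big)^{1/2}.$$

The *merit* of the template is $\mathcal M=\beta_0/(4b_0s_0)$.

**Proposition 1.** *Suppose that a template has merit $\mathcal M>0$. Then, for all sufficiently large $\kappa_*$, the conclusion of Theorem 2 holds with $\mathcal M$ in place of $a\varrho(n,m)$.*

The proof is in Appendix A. It adds a small contractive term to the game, chosen so that its dissipation cancels the work. With Poisson clocks, $K*\dot z$ would be replaced by $\dot z$, and (6) would rule out positive work.

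## V. Examples

We now give two templates. The first covers $m=2$ and bounded $n$. The second produces the factor $\sqrt n$.

### A. A Three-Group Example

**Proposition 2.** *For all $n\ge3$ and $m\ge2$, there is a template with $\mathcal M\ge a'm$, where $a'>0$ is absolute.*

*Proof.* Take three groups with sizes in $\{\lfloor n/3\rfloor,\lceil n/3\rceil\}$. For small $\epsilon>0$ and $k\in\{1,4\}$, let

$$p=(0,q,\eta),\qquad \xi=(1/\epsilon,1,1),\qquad(\phi_1,\phi_2,\phi_3)=(\psi,\epsilon\psi,k\epsilon\psi),$$

where $\psi(s)=\min\{[s]_+,3\}$. Then $b_0\le4$ and $s_0\mathcal D\le2\sigma\oint\|\dot z\|^2$. When $\mathcal W>0$, this gives

$$\mathcal M\ge\frac{\mathcal W}{32\,\sigma\oint\|\dot z\|^2},\tag{9}$$

and the right side does not depend on $n$.

As $\epsilon\to0$, on $|q|,|\eta|\le2$ we have the $C^1$ limits

$$H\to\tfrac\sigma2\big(q^2+[-\eta]_+^2+k[\eta]_+^2\big),\qquad\Gamma\to\tfrac12\big(0,[-q]_+^2,[-\eta]_+^2\big).$$

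The regular closed level curve through $(0,-1)$ persists, so (T1) holds. Condition (T2) is empty. By continuity, it suffices to evaluate the right side of (9) in the limit.

For $m\ge3$, take $k=1$. The orbit is $(\dot z_2,\dot z_3)=(q,\eta)=(\cos\sigma t,\sin\sigma t)$. The transform of $K$ is $s\hat u(s)$, so direct integration gives

$$\sigma\oint\|\dot z\|^2=4\pi,\qquad\mathcal W=\tfrac43\operatorname{Im}\hat u(\mathrm i\sigma).$$

If $\sigma=m\tan(\vartheta/m)$, then $\hat u(\mathrm i\sigma)=(\sec^m(\vartheta/m)e^{\mathrm i\vartheta}-1)^{-1}$. At $\vartheta=5\pi/4$, its imaginary part is positive for every $m\ge3$. At $\vartheta=2\pi-1/m$, it is asymptotic to $m/(4\pi^4+1)$ as $m\to\infty$. These two choices prove the claim for $m\ge3$.

For $m=2$, take $k=4$. Here $K*\dot z=4(z-K*z)$, $\sigma z_2=\eta$ and $\sigma z_3=-q$. As $\sigma\to\infty$, the period $\tau$ tends to zero, and $K*q$ and $K*\eta$ tend uniformly to the time averages of $q$ and $\eta$. Therefore

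$$\sigma\mathcal W/\tau\to4\operatorname{Cov}(\Gamma_2,\eta)-4\operatorname{Cov}(\Gamma_3,q)=\operatorname{Cov}(q^2,\eta).$$

The covariances are taken over time, and the last equality uses the symmetry $q\mapsto-q$.

The orbit spends two thirds of its time on the lower half of $(\cos\vartheta,\sin\vartheta)$ and one third on the upper half of $(\cos\vartheta,\frac12\sin\vartheta)$, with $\dot\vartheta$ constant on each. Since $(\cos^2\vartheta-\frac12)|\sin\vartheta|$ has mean $-1/(3\pi)$, the limit equals $1/(6\pi)$. So $\mathcal W>0$ for some fixed large $\sigma$. ∎

### B. A Five-Group Example

The second template is built around two time profiles. Appendix B constructs them from the oscillation of $u$, and this is the only place where the example needs $m\ge3$.

**Lemma 1.** *There are absolute constants $a_0,a_1>0$ such that, for each $m\ge3$, one can find $T\in[3,a_1m]$ and functions $J,G:\mathbb R\to\mathbb R_{\geq0}$ with the following properties. Both are positive on $(0,T)$ and vanish elsewhere, $J$ and $G'$ are Lipschitz, $|G'|\le J\le1$, $J^2/G$ is bounded on $(0,T)$, and*

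$$\mathcal I:=-\int_0^T\!\!\int_0^\infty J(s)K(r)G(s+r)\,dr\,ds\ \ge\ a_0mT.$$

Let $N=\lfloor(n-1)/4\rfloor$, $\nu=N^{-1/2}$ and $\sigma=1/\nu$. Groups 2, 3 and 4 have size $N$, group 5 is a single strategy, and group 1 contains the remaining $N_1\ge N$ strategies. The payoffs are

$$p=\big(0,\ \ T-\nu q,\ \ \nu\eta,\ \ (8-\nu)T+2\nu q,\ \ (9-\nu)T+\eta\big).\tag{10}$$

For small $\theta,\epsilon>0$, set

$$\xi=(\epsilon^{-3},\,1,\,\epsilon^{-1},\,\epsilon\theta,\,\epsilon^{-4}),\qquad Y=3T/\theta,\qquad\chi(s)=\min\{1,[s]_+/\sqrt\epsilon\}.$$

The protocol is $\phi_g=\phi_g^0+\epsilon^6\chi$, where

$$\begin{aligned}
\phi_1^0(s)&=\epsilon\,\chi\big(\tfrac s\nu\big)+\alpha_4\,\chi\big(\tfrac{s-\nu T}{2\nu}\big),\\
\phi_2^0(s)&=\epsilon^3(2J+G')\big(\tfrac{T-s}\nu\big)+\epsilon^4\chi\big(\tfrac{s-5T}\nu\big),\\
\phi_3^0(s)&=\epsilon^3\chi\big(\tfrac s\nu-Y\big),\\
\phi_4^0(s)&=\epsilon^3J\big(\tfrac{s-(8-\nu)T}{2\nu}\big)+2\alpha_5\theta\epsilon^5\chi(s),\\
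\phi_5^0(s)&=\chi(\min\{s,T-s\}).
\end{aligned}\tag{11}$$

Each $\phi_g^0$ is Lipschitz, nonnegative and zero for $s\le0$. Thus the $\phi_g$ form an IPC protocol.

**Proposition 3.** *There are absolute constants $n_0$ and $a''>0$ with the following property. For all $m\ge3$ and $n\ge n_0$, one can choose $\theta$ and $\epsilon$ so that (10)–(11) define a template with $\mathcal M\ge a''m\sqrt n$.*

The proof is in Appendix C, and the mechanism is as follows. Group 1 is a reservoir. Its exchanges with groups 2 and 3 steer $(q,\eta)$ around a large rectangle. On a short stretch of the lower side, group 4 receives the flux $J$ while the payoff of strategy 5 dips by $G$. To leading order, this dip changes only $\Gamma_4$, and it produces the work $\mathcal I\gtrsim mT$.

Every flux of order one is spread over at least $N$ strategies, so $\mathcal D\lesssim T/N$. Only one payoff moves at unit speed, so $s_0\lesssim\sqrt N$. The rest of the cycle returns the displaced mass at little cost. The merit is therefore at least of order $m\sqrt N$.

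*Proof of Theorem 2.* If $m\ge3$ and $n\ge n_0$, apply Propositions 1 and 3. Otherwise, apply Propositions 1 and 2. We may take $a=\min\{a'',a'/\sqrt{n_0}\}$. ∎

## VI. Conclusion and Future Directions

For IPC protocols and strictly contractive games with $n\geq3$, the best guarantee of the form $\lambda>C\kappa b$ has $C$ of order $1$ with two sub-strategies, and of order $m\sqrt n$ with three or more. The linear dependence on $\kappa$ is also optimal as $\kappa\to\infty$.

Several questions remain. We do not estimate $\kappa_0(n,m)$, so the growth in $n$ at a fixed condition number is open. We make no claim about the stability of the cycles. It is also unknown to us whether nondecreasing protocols can force the factor $\sqrt n$. Some dependence of $\phi_j$ on $j$ is necessary: if all the $\phi_j$ coincide, then the absolute row and column sums of $\Phi$ are at most $2b$, and the proof of Theorem 1(a) gives convergence for $\lambda>m\kappa b/3$.

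## References

[1] S. Kara, N. C. Martins, and M. Arcak, "Population games with Erlang clocks: Convergence to Nash equilibria for pairwise comparison dynamics," arXiv:2204.00593, 2022.

[2] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[3] J. Hofbauer and W. H. Sandholm, "Stable games and their dynamics," *J. Economic Theory*, vol. 144, pp. 1665–1693, 2009.

[4] M. J. Fox and J. S. Shamma, "Population games, stable games, and passivity," *Games*, vol. 4, pp. 561–583, 2013.

[5] S. Kara, *Learning in Large Multi-Agent Systems*. Ph.D. dissertation, University of Maryland, 2024.

[6] S. Park, "Tuning rate of strategy revision in population games," arXiv:2210.05472, 2022.

[7] O. Vilk, M. Mobilia, and M. Assaf, "Non-Markovian rock-paper-scissors games," arXiv:2409.14581, 2024.

[8] M. A. Mabrok and J. S. Shamma, "Passivity analysis of higher order evolutionary dynamics and population games," in *Proc. IEEE Conf. Decision and Control*, 2016, pp. 6129–6134.

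[9] H. Abdelraouf, V. Gupta, and J. S. Shamma, "Stabilization limits of payoff-based higher-order replicator dynamics," arXiv:2608.15308, 2026.

[10] J. Guckenheimer and P. Holmes, *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields*. Springer, 1983.

[11] J. Hofbauer and W. H. Sandholm, "Survival of dominated strategies under evolutionary dynamics," *Theoretical Economics*, vol. 6, pp. 341–377, 2011.

## Appendix

### A. Proof of Proposition 1

*1) The game and the protocol.* Let $g(i)$ be the group of strategy $i$, and let $S=\sigma(w'w^T-ww'^T)$. The $n\times n$ matrix $\tilde S_{ij}=S_{g(i)g(j)}$ is skew-symmetric, with $\|\tilde S\|\le s_0$.

For $\mu,\beta>0$, give strategy $i$ the protocol function $m\mu\phi_{g(i)}/N_{g(i)}$ and the payoff

$$\mathcal F_i(\zeta)=o_{g(i)}+\sum_j\big(\mu^{-1}\tilde S_{ij}-\beta\delta_{ij}\big)\Big(\|\xi\|_1\zeta_j-\frac{\xi_{g(j)}}{N_{g(j)}}\Big).$$

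With $\lambda=m$, we have

$$\bar\gamma=\underline\gamma=\|\xi\|_1\beta,\qquad\kappa\le1+\frac{s_0}{\mu\beta},\qquad\frac\lambda b\ge\frac1{\mu b_0}.\tag{12}$$

The states in which members of a group have equal masses at each stage form an invariant set. On this set, write the vector of group totals at stage $l$ as

$$\frac{\xi+\mu z+\mu f_l}{m\|\xi\|_1},\qquad\text{where }\sum_lf_l=0.$$

With $\Phi$ and $\Gamma$ now those of the template, (EEDM) becomes

$$\dot z=\Phi(p)y,\qquad y=\xi+\mu(z+f_m),\qquad p=o+(S-\mu\beta D)z,\qquad\dot f=Af+B\dot z.\tag{13}$$

Here $D=\operatorname{diag}(1/N_g)$, $(Af)_l=m(f_{l-1}-f_l)$ with cyclic indices, and $(B\dot z)_l=(m\delta_{l1}-1)\dot z$. The operator $A$ is Hurwitz on $\{\sum_lf_l=0\}$.

At $\mu=0$, the $z$-equation is (7). By (5) and skew-symmetry,

$$\tfrac d{dt}\,y^T\Gamma(p)=\mu\big(\Gamma(p)^T(\dot z+\dot f_m)-\beta\,\dot z^TD\dot z\big).\tag{14}$$

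*2) A fixed point.* Choose $\beta_1$ larger than $\mathcal W/\mathcal D$ for every balanced $\alpha$. Let $(\alpha,\beta,f^0)$ range over $[0,1]^{d-3}\times[\beta_0/2,\beta_1]\times\mathbb B$, where $\mathbb B$ is a closed ball specified below.

Start (13) from $q=q_0$, $\eta=\eta_0(\alpha)$, $z_4=\dots=z_d=0$ and $f=f^0$. By (T1) and continuous dependence, for small $\mu$ the solution returns to $q=q_0$ at a time $\tau$ close to the unperturbed period. This time is continuous in all the parameters. Consider the map

$$\begin{aligned}
\alpha_g&\mapsto\operatorname{proj}_{[0,1]}\big(\alpha_g+z_g(\tau)\big),\\
\beta&\mapsto\operatorname{proj}_{[\beta_0/2,\beta_1]}\frac{\int_0^\tau\Gamma(p)^T(\dot z+\dot f_m)\,dt}{\int_0^\tau\dot z^TD\dot z\,dt},\\
f^0&\mapsto(I-e^{A\tau})^{-1}\int_0^\tau e^{A(\tau-t)}B\dot z(t)\,dt.
\end{aligned}$$

At $\mu=0$, the last component depends only on $\alpha$. Choose $\mathbb B$ to contain its range in its interior. For small $\mu$, the map is then a continuous self-map of a compact convex set, and Brouwer's theorem gives a fixed point.

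*3) The orbit closes.* The strict inequalities in (T2) persist for small $\mu$. At a fixed point, therefore, $0<\alpha_g<1$ and $z_g(\tau)=0$ for $g\ge4$. The last component of the map gives $f(\tau)=f^0$.

Any limit of fixed points as $\mu\to0$ has balanced $\alpha$ and periodic $f$. In that limit, $\dot z+\dot f_m=K*\dot z$, so the quotient in the second component equals $\mathcal W/\mathcal D\in[\beta_0,\beta_1)$. Its projection is thus inactive for all small $\mu$. By (14), $y^T\Gamma(p)$ has the same value at times $0$ and $\tau$.

The states at these two times can differ only in $\eta$, and only by $o(1)$. On the segment between them, the derivative of $y^T\Gamma(p)$ with respect to $\eta$ is $H_\eta(q_0,\eta_0)/\sigma+o(1)$, which is bounded away from zero. The two states therefore coincide.

For small $\mu$, all masses on this periodic orbit are positive and $z$ is nonconstant. Finally, take $\mu=4s_0/(\beta_0\kappa_*)$. For large $\kappa_*$, (12) gives $\kappa\le\kappa_*$ and $\lambda/b\ge\mathcal M\kappa_*\ge1$. ∎

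### B. Proof of Lemma 1

Let $h(t)=\sin^2(\pi t)$ on $[0,1]$ and $h=0$ elsewhere. It suffices to obtain uniform constants for large $m$, and $\mathcal I>0$ for each fixed $m\ge3$.

*1) Large $m$.* Take $T=m$ and

$$J(t)=\tfrac13h(t/m)(2+\cos2\pi t),\qquad G(t)=\tfrac1{50}h(t/m)^2(2+\sin2\pi t).$$

Then $|G'|\le\frac{4\pi}{50}h(t/m)\le J\le1$, and $J^2/G$ is bounded. Integration by parts gives

$$\mathcal I=\iint J(s)u(r)G'(s+r)\,dr\,ds.$$

Expand $u$ as in (2), with indices $-m/2<j\le m/2$. The term $j=0$ contributes $-\int JG=O(m)$. Since $2m\sin^2(\pi j/m)\ge8j^2/m$, every other term contributes at most $m^2/(8j^2)$ in absolute value. We may therefore compute the limit of $\mathcal I/m^2$ term by term.

Substitute $s=ms'$ and $r=mr'$, so that $s',r'\in[0,1]$. For fixed $j\neq0$,

$$\omega^je^{m(\omega^j-1)r}=e^{2\pi\mathrm ijmr'}e^{-2\pi^2j^2r'}+O(1/m),$$

$$G'(s+r)=\tfrac\pi{25}h(s'+r')^2\cos\big(2\pi m(s'+r')\big)+O(1/m).$$

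By the Riemann–Lebesgue lemma, only the constant Fourier term of

$$(2+\cos2\pi ms')\cos\big(2\pi m(s'+r')\big)\,e^{2\pi\mathrm ijmr'}$$

survives. It is $1/4$ for $j=\pm1$ and zero otherwise. Hence

$$\frac{\mathcal I}{m^2}\to\frac\pi{150}\int_0^1\!\!\int_0^1h(s')h(s'+r')^2e^{-2\pi^2r'}\,dr'\,ds'>0.$$

*2) Fixed $m\ge3$.* The most slowly decaying terms of $K$ are those with $j=\pm1$. They form a nonzero damped sinusoid of frequency $m\sin(2\pi/m)\ne0$. Thus $K(r_0)<0$ for some $r_0>0$.

Let $T=r_0+3$. Narrow, nonnegative smooth bumps $J_0$ near $1$ and $G_0$ near $1+r_0$ give $\mathcal I>0$. This remains true for $J_0+\delta h(\cdot/T)$ and $G_0+\delta h(\cdot/T)^2$ when $\delta>0$ is small. For this pair, $|G'|/J$ and $J^2/G$ are bounded on $(0,T)$. Multiplying the two functions by suitable positive constants gives $|G'|\le J\le1$ and keeps $\mathcal I$ positive. ∎

### C. Proof of Proposition 3

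Choose $n_0$ so that $n\geq n_0$ implies $\nu\le\min\{1/10,\ a_0/(36a_1)\}$. Put $R=T/\nu$, and fix $\theta>0$ with

$$\theta\le\frac1{100R},\qquad 4\theta T\le\int J,\qquad4\theta T^2\|K\|_{L^1}\le\frac{a_0mT}8.\tag{15}$$

All $O(\cdot)$ and $o(\cdot)$ terms below refer to $\epsilon\to0$. They are uniform in $\alpha$ and may depend on $m,n,\theta$.

*1) The fluxes.* We work in the rectangle

$$\Omega=[-4R-3,\ R+3]\times[-T,\ Y+T].$$

Write $\rho=p_5-p_4=T+\eta-2\nu q$. On $\Omega$, (10) gives

$$p_5-p_g\ge T\ \ (g=1,2,3),\qquad p_1-p_g\le\nu T\ \ (g=2,3),\qquad-\rho\le2T+6\nu<7T.$$

Thus only group 4 is affected by $\phi_5^0$ and by the $\alpha_4$ term of $\phi_1^0$. Moreover, group 5 sends mass only to group 4, and is not affected by the $J$ term of $\phi_4^0$. Up to $O(\epsilon^2)$, the fluxes are as follows, and all others are $O(\epsilon^2)$.

| From → to | Flux |
|---|---|
| $1\to2$ | $2J(q)+G'(q)+\epsilon\chi(-q-4R)$ |
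| $2\to1$ | $\epsilon\chi(q-R)$ |
| $1\to3$ | $\chi(\eta-Y)$ |
| $3\to1$ | $\chi(-\eta)$ |
| $1\to4$ | $J(q)$ |
| $4\to1$ | $\epsilon\theta\alpha_4\chi(-q-4R)$ |
| $4\to5$ | $\epsilon\theta\phi_5^0(\rho)$ |
| $5\to4$ | $2\epsilon\theta\alpha_5\chi(-\rho)$ |

The gradient of $H$ is the sum of the fluxes $i\to j$, each multiplied by $\nu^{-1}\nabla(p_j-p_i)$. Let $X(s)=\int_0^s\chi$, so that $|X(s)-[s]_+|\le\sqrt\epsilon$. Define

$$Z(\eta)=X(\eta-Y)+X(-\eta),\qquad V(q)=X(q-R)+X(-q-4R),$$

$$P=2\alpha_4X(-q-4R)+\nu^{-1}\Big(2\alpha_5X(-\rho)+\int_0^\rho\phi_5^0\Big).$$

After subtracting a constant from $H$, we have

$$H=Z(\eta)-G(q)+\epsilon(V+\theta P)+O(\epsilon^2)\quad\text{in }C^1(\Omega).\tag{16}$$

We choose the constant so that the remainder vanishes at the origin. On $\Omega$, $0\le P\le6R$, $|P_q|\le8$ and $P_\eta=O(1)$. In particular, $\theta P\le0.06$ and $\theta|P_q|<0.003$. The definition of $\chi$ also gives

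$$|Z'|=\min\{1,\ \epsilon^{-1/4}\sqrt{2Z}\}.\tag{17}$$

*2) The orbit.* We use the level set $H=\epsilon$ in $\Omega$. Since $G\le T/2$, (16) shows that $H>\epsilon$ on $\partial\Omega$.

First let $q\in Q:=[-4R-\frac12,R+\frac12]$, so that $V\le1/2$. Then $H<\epsilon$ for $0\le\eta\le Y$, and every point of the level set satisfies

$$G(q)+\epsilon/3\le Z(\eta)\le G(q)+2\epsilon.\tag{18}$$

By (17), $|Z'|\ge\epsilon^{1/4}/2$ at such points, and hence $H_\eta=(1+o(1))Z'$. For each $q\in Q$, the level set therefore has exactly one point with $\eta<0$ and exactly one with $\eta>Y$. These points form the *lower* and *upper arcs*.

For $q\notin Q$, we have $G=0$ and $|V'|=1$. Thus $H$ increases as $q$ moves away from $Q$, and

$$0.99\epsilon\le|\dot\eta|=|H_q|\le1.01\epsilon.\tag{19}$$

The rest of the level set consequently consists of two graphs over $\eta$, which join the ends of the lower and upper arcs. We call them the *left* and *right arcs*. On each, $\eta$ covers $[-o(1),Y+o(1)]$.

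The level set is thus one regular closed curve, traversed counterclockwise. It meets the half-line $\{q=T/2,\ \eta<0\}$ exactly once, transversally. The crossing point and the period are continuous in $\alpha$. Since $\eta=2z_4-z_2$ and $q=-z_3-z_5/\nu$, property (T1) follows.

We record three further consequences of (16)–(19).

- The lower and upper arcs take time $O(\epsilon^{-1/4})$, and the whole orbit takes time $O(1/\epsilon)$.
- Outside the strip $0<q<T$, we have $Z\le2\epsilon$, so the speed is $O(\epsilon^{1/4})$.
- Inside the strip, $J\le|Z'|$ for small $\epsilon$, because $J^2/G$ is bounded. Moreover, $|\dot q|\to1$ uniformly for $q$ in any compact subset of $(0,T)$.

*3) Mass balance.* On each of the two passages through the strip, the flux $J$ carries the mass $\int J/|\dot q|\,dq$. By bounded convergence, this tends to $\int J\le T$. The $O(\epsilon^2)$ fluxes carry mass $o(1)$ over the whole orbit. The $O(\epsilon)$ fluxes carry mass $o(1)$ on the lower and upper arcs.

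On the left arc, $\rho>T$, so the listed fluxes between groups 4 and 5 vanish. By (19), the flux $4\to1$ carries a mass between $2.9\alpha_4T$ and $3.1\alpha_4T$.

On the right arc, $\eta-T-0.6\le\rho\le\eta-T$. By (19) and $T\ge3$, the flux $4\to5$ carries a mass between $0.7\theta T$ and $1.3\theta T$. The flux $5\to4$ carries a mass between $1.9\alpha_5\theta T$ and $2.5\alpha_5\theta T$.

Hence the net change of $z_5$ is positive at $\alpha_5=0$ and negative at $\alpha_5=1$. By (15), the net change of $z_4$ is at least $\int J-o(1)$ at $\alpha_4=0$. At $\alpha_4=1$, it is at most $(2+4\theta-2.9)T+o(1)<0$. This proves (T2).

*4) The dissipation.* On each of the lower and upper arcs,

$$\int Z'^2\,dt=(1+o(1))\int|Z'|\,dq\le T+o(1).$$

On the other two arcs, (19) and $Z\le2\epsilon$ give $\int|Z'|\,dt=O(1)$. Since $|Z'|=O(\epsilon^{1/4})$ there, they contribute $o(1)$ to $\int Z'^2\,dt$.

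The $O(\epsilon)$ fluxes have $L^2$ norm $o(1)$ over a period. Apart from these, $\dot z_5=0$, and $|\dot z_1|,\dots,|\dot z_4|$ are at most $5,3,1,1$ times $|Z'|$, respectively. Consequently,

$$\mathcal D\le72T\nu^2+o(1).\tag{20}$$

The same changes of variable show that $\oint\|\dot z\|\,dt=O(1)$.

*5) The work.* Let $\alpha$ be balanced. The only terms of order one in (11) are $\phi_5^0$ and the $\alpha_4$ term. Uniformly on $\Omega$, therefore,

$$\Gamma=(T,\ T,\ T,\ T+\Theta,\ 0)+o(1),$$

where

$$\Theta=-\min\{T,[2\nu q-\eta]_+\}+2\nu\alpha_4[-q-4R]_+\ \in[-T,6\nu].$$

Constant terms of $\Gamma$ do no work, because $\oint K*\dot z=0$. Since $\oint\|\dot z\|=O(1)$, it follows that

$$\mathcal W=\oint\dot z_4(t)\Lambda(t)\,dt+o(1),\qquad\Lambda(t)=\int_0^\infty K(r)\Theta(t+r)\,dr.$$

Note that $|\Lambda|\le T\|K\|_{L^1}$. We consider the four contributions to $\dot z_4$ in turn. In each, limits pass under the integrals by dominated convergence.

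*Exchange with group 5.* The total mass is at most $4\theta T$. By (15), its contribution is at least $-a_0mT/8$.

*Flux $4\to1$.* This flux occurs where $q\le-4R$ and the speed tends to zero. As $\int K=1$, we have $\Lambda=\Theta+o(1)\le6\nu+o(1)$ there. Its contribution is at least $-19\nu T-o(1)$.

*Flux $1\to4$ on the upper arc.* During this passage, and for a time afterwards that tends to infinity, $\Theta=0$. Its contribution is $o(1)$.

*Flux $1\to4$ on the lower arc.* Suppose that $q(t)=s\in(0,T)$, and fix $r\ge0$. By step 2 and (18),

$$q(t+r)\to\min\{s+r,T\},\qquad-\eta(t+r)\to G(s+r).$$

Since $G+2\nu T<T$, we obtain

$$\Theta(t+r)\to-G(s+r)-2\nu\min\{s+r,T\}.$$

Integration by parts and $u\geq0$ give

$$\int_0^\infty K(r)\min\{s+r,T\}\,dr=T-\int_0^{T-s}u\le T.$$

This passage therefore contributes at least $\mathcal I-2\nu T^2-o(1)$.

By $3\le T\le a_1m$ and the choice of $n_0$, we have $19\nu T+2\nu T^2\le9\nu T^2\le a_0mT/4$. Adding the four contributions and applying Lemma 1 yields

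$$\mathcal W\ge a_0mT/2\tag{21}$$

for small $\epsilon$.

*6) The merit.* By (20) and (21), $\beta_0\ge a_0m/(146\nu^2)$ for small $\epsilon$. From (10) and (11), $s_0=\sqrt{10}/\nu$ and $b_0\le3$. Hence

$$\mathcal M\ge\frac{a_0}{1752\sqrt{10}}\,m\sqrt N.$$

Since $N\ge n/5$, the proposition follows. ∎
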